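# CONVERGENCE OF THE NELDER–MEAD METHOD ON SMOOTH FUNCTIONS UNDER ARBITRARILY SMALL RANDOM PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nelder–Mead method can converge to a nonstationary point of a smooth strictly convex function. We show that arbitrarily small random perturbations of the simplex remove this failure in every dimension. The coefficients and comparisons of the method are unchanged. At bounded intervals each vertex except the best is moved at random, with a bias towards the best vertex, by a small fraction of the simplex size, and the vertices are evaluated again. For every continuously differentiable function with compact lower level sets, the gradient at the vertex held fixed then tends to zero with probability 1. Biased and dependent evaluation errors are allowed if their expected sizes are summably small, both absolutely and relative to the perturbation, and each level set of the function has measure zero. With a Lipschitz gradient, a fixed perturbation fraction and sufficiently accurate evaluations, a gradient of norm at most $\epsilon$ is reached in $O(\epsilon^{-2})$ expected iterations. With exact evaluations the rate is then linear on strongly convex functions.

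## 1. Introduction.

The simplex method of Nelder & Mead (1965) has been a standard tool for sixty years, particularly when function values come from experiments or simulations. Its convergence theory is limited. Lagarias, Reeds, Wright & Wright (1998) treat strictly convex functions of one variable. Lagarias, Poonen & Wright (2012) treat two variables when the Hessian is positive definite and expansions are forbidden. McKinnon (1998) gives smooth strictly convex functions of two variables on which the simplex collapses to a nonstationary point.

Convergent variants add safeguards. Kelley (1999) tests for sufficient decrease and restarts when the test fails. Tseng (1999) strengthens the descent criteria and bounds the angles of the simplex. Price, Coope & Byatt (2002) combine sufficient decrease with a search over a positive basis, and Bűrmen, Puhan & Tuma (2006) confine the vertices to a grid. Nelder–Mead steps can also be inserted into another convergent method (Audet & Tribes 2018), in which case the guarantee comes from that method. Random perturbation of the centroid has been studied experimentally by Fajfar, Bűrmen & Puhan (2019).

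For noisy functions, Barton & Ivey (1996) tested several modifications of the method, and Chang (2012) obtained convergence by adding a global random search. Anderson & Ferris (2001) analysed a different simplicial algorithm, which reflects a whole set of points and may perturb it at random on contraction. They proved convergence when the noise is Normal and decreases faster than the step size. Their proof needs the noise to be present, and it uses a threshold that leaves only finitely many expansions. They suggested that perturbation might also benefit other direct search methods. Later work on stochastic direct search, such as Dzahini (2022) and Rinaldi, Vicente & Zeffiro (2024), concerns directional methods with a sufficient decrease test.

In this paper we take up the suggestion of Anderson and Ferris for the Nelder–Mead method itself. We run the standard iteration, and from time to time perturb the simplex and evaluate it again. There is no sufficient decrease test, grid, test on the shape of the simplex, or restriction on expansions. Theorem 3.4 shows that the gradient tends to zero with probability 1, for continuously differentiable functions with compact lower level sets. It covers exact evaluations and, under assumption A3 below, noisy ones.

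Three features deserve comment. First, the perturbation can be very small. If the gradient is locally Lipschitz and the simplex has size $D$, displacements of order $D^p$ suffice for any $1\le p<2$. The progress comes from the Nelder–Mead steps: we exhibit a function of the vertex values which grows geometrically at every iteration while the objective looks linear.

Second, the analysis gives a rate. For a Lipschitz gradient, displacements proportional to $D$ and sufficiently accurate evaluations, Theorem 4.2 gives an $O(\epsilon^{-2})$ bound. This is the order known for direct search with sufficient decrease (Vicente 2013). The exponent cannot be improved even by methods that use gradients, either in high dimension (Carmon, Duchi, Hinder & Sidford 2020) or, according to a recent preprint, in any fixed dimension $n\ge7$ (arXiv:2612.39689). We know of no earlier convergence theorem or complexity bound in general dimension for Nelder–Mead iterations safeguarded only by a small perturbation.

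Third, several tools are borrowed. Perturbing and re-evaluating around a fixed pivot comes from Anderson & Ferris (2001). The use of volumes to exclude negligible improvements follows work on evolution strategies (Glasmachers 2020). Treating the step size as a biased random walk, and including it in a potential, follows Gratton, Royer, Vicente & Zhang (2015) and Akimoto, Auger & Glasmachers (2018).

## 2. Description of the algorithm.

We minimize $f:\mathbb R^n\to\mathbb R$, where $n\ge2$. An evaluation at $x$ returns an *apparent value* $\hat f(x)$, which may differ from $f(x)$.

For a list $u=(u_0,\dots,u_n)$ of numbers or vectors with mean $\bar u$, define $s(u)\ge0$ by

$$s(u)^2=\sum_i|u_i-\bar u|^2=\frac1{n+1}\sum_{i<k}|u_i-u_k|^2 .$$

This is a seminorm, bounded by the Euclidean norm and unaffected by adding a constant to all entries. Also $|u_i-u_k|\le\sqrt2\,s(u)$. The *size* $D$ of a simplex is $s$ of its vertices, and its *spread* is $s$ of their apparent values.

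A Nelder–Mead *iteration* is the usual one. Label the vertices so that their stored apparent values satisfy $u_0\le\dots\le u_n$. Let $z$ be the centroid of $x_0,\dots,x_{n-1}$. Put $x(\mu)=z+\mu(z-x_n)$, and write $u(\mu)$ for its apparent value, obtained when needed.

1. If $u_0\le u(1)<u_{n-1}$, replace $x_n$ by $x(1)$ (reflection).
2. If $u(1)<u_0$, replace $x_n$ by $x(2)$ if $u(2)<u(1)$ (expansion), and by $x(1)$ otherwise.
3. If $u_{n-1}\le u(1)<u_n$, replace $x_n$ by $x(\frac12)$ if $u(\frac12)\le u(1)$ (outside contraction).
4. If $u(1)\ge u_n$, replace $x_n$ by $x(-\frac12)$ if $u(-\frac12)<u_n$ (inside contraction).
5. If the contraction in 3 or 4 is rejected, replace each $x_i$, $i\geq1$, by $(x_0+x_i)/2$ and evaluate it (shrink).

The *best vertex* $x_0$ loses that status only to a strictly smaller apparent value. Other ties may be broken by any rule.

Iterations are grouped into *rounds*, as in Figure 2.1. The integer $M\ge1$ is fixed, and any rule based on the past may end a round early. For example, a round may end at the first contraction.

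```
given a simplex S_0 of positive size and a vertex v_0 (the pivot)
for j = 0, 1, 2, ...
    D_j = size of S_j,   ρ_j = ρ(D_j),   r_j = ρ_j D_j / (2√n)
    replace each vertex x other than v_j by  x + ρ_j (v_j − x) + r_j ζ,
        with a new independent ζ, uniform in the unit ball, for each x
    evaluate all n+1 vertices, regarding v_j as best until it is beaten
    carry out at least 1 and at most M Nelder–Mead iterations
    S_{j+1} = the resulting simplex,   v_{j+1} = its best vertex
```

FIG. 2.1. *The perturbed Nelder–Mead algorithm*

The perturbation moves each vertex by at most $2\rho_jD_j$. Throughout the paper the parameters satisfy one of two conditions, in which $c_0$ is a sufficiently large absolute constant.

**P1** We have $0<\rho(D)\le1/(c_0Mn^{10})$, the function $\rho(D)$ is nondecreasing, and $\rho(D)/D$ is nonincreasing.

**P2** The function $\rho$ is a constant in $(0,\frac13]$, and every round has at least $13n^4\log(3200n/\rho)$ iterations.

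The first allows small perturbations at any frequency. The second allows larger ones if they are infrequent.

We record how the size changes. If $m$ is the mean of $u_0,\dots,u_{n-1}$, then

$$s(u)^2=\sum_{i<n}|u_i-m|^2+\frac n{n+1}|u_n-m|^2. \tag{2.1}$$

Thus replacing $x_n$ by $x(\mu)$ adds $(\mu^2-1)\frac n{n+1}|x_n-z|^2$ to $D^2$. Reflection preserves the size, expansion multiplies it by a factor in $[1,2]$, and contraction or shrinking multiplies it by a factor in $[\frac12,1]$. By the triangle inequality, the size just after the perturbation lies in

$$\left[(1-\tfrac32\rho_j)D_j,\ (1-\tfrac12\rho_j)D_j\right]. \tag{2.2}$$

Let $\mathcal F_j$ be the history before round $j$, and write $E_j$ and $\mathrm{Prob}_j$ for conditioning on it. Let $e_j$ be the largest absolute evaluation error in round $j$. Errors may be biased, and may depend on each other and on the points evaluated. Define

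$$F_j=f(v_j)-2\sum_{i<j}e_i .$$

If $y$ is the best vertex at some moment of round $j$, then $f(v_{j+1})\le\hat f(y)+e_j$. Hence, using the apparent values of that round,

$$F_j-F_{j+1}\ge\max\{\hat f(v_j)-\hat f(y),\ f(v_j)-f(y)\}. \tag{2.3}$$

Taking $y=v_j$ shows that $F_j$ is nonincreasing.

## 3. Convergence of the algorithm.

On a given ball, let $\omega(t)$ be the supremum of $|\nabla f(x)-\nabla f(y)|$ over points with $|x-y|\le t$. Then $\omega(kt)\le k\omega(t)$ for positive integers $k$. We establish convergence under the following assumptions.

**A1** The function $f$ is continuously differentiable and has compact lower level sets.

**A2** On every ball, $\omega(D)/\rho(D)\to0$ as $D\to0$.

**A3** Either all evaluations are exact, or both of the following hold: every set $\{f=t\}$ has measure zero, and $E_je_j\le\nu_j\min\{1,\rho_jD_j\}$ for constants $\nu_j$ with $\sum\nu_j<\infty$.

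Assumption A2 follows from A1 when $\rho$ is constant. If $\nabla f$ is locally Lipschitz, it holds whenever $\rho(D)/D\to\infty$. The lemmas below use only continuous differentiability and their stated hypotheses.

The proof must deal with two difficulties. A small simplex may lie so nearly within a level set that it cannot detect the gradient, as in McKinnon's example. Lemmas 3.1 and 3.2 show that the perturbation creates a small spread, which the iterations amplify until the simplex grows. A large simplex may stay large by making expansions that gain almost nothing. Lemma 3.3 will show that this is unlikely.

For a list of numbers define

$$W(u)=s(u)-\frac1{6n^3}\sum_i\Big(u_i-\min_k u_k\Big).$$

This function is positively homogeneous and unaffected by adding constants. The sum is at most $\sqrt2\,n\,s(u)$, so

$$\Big(1-\frac1{4n^2}\Big)s(u)\le W(u)\le s(u). \tag{3.1}$$

Changing each entry by at most $t$ changes each of $s$ and $W$ by at most $\big(\sqrt{n+1}+\frac{n+1}{3n^3}\big)t\le nt$.

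**Lemma 3.1.** *Consider an iteration with ordered values $u$, and write $s=s(u)$ and $W=W(u)$. Let $m$ be the mean of $u_0,\dots,u_{n-1}$ and let $h=u_n-m$. Suppose that $W\ge12n^4\theta>0$, and that $|u(\mu)-(m-\mu h)|\le\theta$ for each $\mu\in\{1,2\}$ that is tried. Then the iteration is a reflection or an expansion, and the new values satisfy*

$$s'\ge s-\theta,\qquad W'\ge\Big(1+\frac1{12n^4}\Big)W .$$

*An expansion lowers the best apparent value by at least $\theta$.*

*Proof.* The numbers $u_n-u_i$ are nonnegative and sum to $nh$. Hence $s\le nh$, and so $h>3\theta$. It follows that $u(1)\le m-h+\theta<m\le u_{n-1}$, and case 1 or 2 applies.

In case 1, replacing $u_n$ by $m-h$ would preserve the spread, by (2.1). Therefore $s'\ge s-\theta$. The minimum value is unchanged, and the sum of the values falls by at least $2h-\theta\ge s/n$. Thus

$$W'\ge W+\frac s{6n^4}-\theta. \tag{3.2}$$

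In case 2 we have $u(2)\le u(1)-h+2\theta<u(1)-\theta$. The expansion is accepted and lowers the best value by at least $\theta$. Replacing $u_n$ by $m-2h$ would add $\frac{3n}{n+1}h^2\ge2s^2/n^2$ to $s^2$. Hence $s'\ge(1+\frac1{2n^2})s-\theta$, and (3.1) gives

$$W'\ge\Big(1+\frac1{4n^2}-\frac1{8n^4}\Big)s-\theta .$$

So (3.2) holds again. The result follows because $s\ge W$ and $\theta\le W/(12n^4)$. ☐

The next lemma concerns a *block* of consecutive rounds. It uses the constants

$$q=4^{-M-2},\quad K=1400n^5,\quad T_1=1+3200K^2(2M+6),$$

$$b=\frac q{1800n^5T_1},\quad \alpha=\frac{qb}{300\sqrt n}.$$

For a given value of $\rho$, put $T=T_1+\lceil40n^4\log(1/\rho)\rceil+2$ under P1, and $T=1$ under P2. We fix $c_0$ so that $6\rho T\le1$ under P1. In both cases $\rho T\le1$.

**Lemma 3.2.** *Suppose that $E_ie_i\le\nu_i\rho_iD_i$ for all $i$, with constants $\nu_i$. Let $j$ be a stopping time, and write $D=D_j$, $\rho=\rho_j$ and $R=2^{M+5}MTD$. Let $\omega$ refer to the ball of radius $R$ about $v_j$. Suppose that, for some $\gamma>0$,*

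$$|\nabla f(v_j)|\ge\gamma,\qquad \omega(D)\le\alpha\gamma\rho,\qquad \sum_{i=j}^{j+T-1}\nu_i\le\alpha\gamma .$$

*Then there is a stopping time $k$, with $j<k\le j+T$, such that:*

*(i) $D_i\ge D/2$ for $j\le i<k$, $\ 2^{-M-1}D\le D_k\le2^{M+1}D$, and $|v_k-v_j|\le R$;*

*(ii) $\mathrm{Prob}_j\big(D_k\ge2D\text{ and }F_k\le F_j-\alpha\gamma\rho D\big)\ge9/10$;*

*(iii) $E_jD_k^{-2}\le\frac12D^{-2}$.*

*Proof.* We may increase $\gamma$ so that $\gamma=|\nabla f(v_j)|$. Set $\ell=\gamma r_j$ and $\theta=b\ell$.

For round $i>j$, let $u$ be the list of apparent values left by the preceding round. For $i=j$, let $u$ be the true values on $S_j$. Let $\xi$ have entry zero at the pivot, and at each other vertex the component of its $\zeta$ in the direction of $\nabla f(v_i)$. Put

$$\ell_i=r_i|\nabla f(v_i)|,\qquad u^\circ=(1-\rho_i)u+\ell_i\xi,\qquad a_i=s(u^\circ).$$

Call round $i$ *regular* if $e_i\le\theta/12$ and $a_i\ge26n^4\theta$. The block ends with the first round that is not regular, or leaves a size of at least $2D$, or is the $T$th round. Let $k$ be the index of the next round.

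*Behavior in a regular round.* Every size in the block is at most $D'=2^{M+1}D$. Each point evaluated is within $5D'$ of the current best vertex, so all these points lie within $5(M+1)TD'\le R$ of $v_j$. The hypothesis on $\omega$ gives

$$\omega(R)\le\gamma/2,\qquad 3D'\omega(3D')\le9\cdot4^{M+1}D\,\omega(D)\le\theta/12 .$$

Suppose that $e_i\le\theta/12$, and linearize $f$ at $v_i$. The apparent values before and after the perturbation are within $\theta/6$ of this affine function. So, up to an additive constant, the new values differ from $u^\circ$ by at most $\theta$ in each entry.

At each iteration of the round, linearize $f$ at the centroid $z$. The vertices and the points $x(1),x(2)$ lie within $3D'$ of $z$, so their apparent values are within $\theta/6$ of the linearization. The expression $u(\mu)-(1+\mu)m+\mu u_n$ vanishes for an affine function, and its coefficients have absolute sum at most 6. It is therefore at most $\theta$ in absolute value, as Lemma 3.1 requires.

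In a regular round the iterations start with spread at least $a_i-n\theta\ge24n^4\theta$, and hence with $W\ge12n^4\theta$. By induction Lemma 3.1 applies to all of them. In particular none reduces the size, and the final spread is at least $a_i-(n+M)\theta$.

All rounds but the last are regular. Under P1 we have $\rho_i\le2\rho$ and $(1-3\rho)^T\ge\frac12$, while under P2 there is only one round. So by (2.2) the size is at least $D/2$ until the iterations of the last round begin. This proves (i). It also gives $\rho_i\in[\rho/2,2\rho]$ and $\ell_i\in[\ell/8,6\ell]$ throughout the block.

*Probability of an irregular round.* By Markov's inequality, the probability that some round of the block has $e_i>\theta/12$ is at most

$$48\alpha\gamma\rho D/\theta\le q/3 .$$

The $n$ random entries of $\xi$ are independent and lie in $[-1,1]$. Each has mean zero, variance $1/(n+2)$ and density at most $\sqrt n$. Now $\sqrt2\,a_i$ is at least the absolute difference between the pivot entry of $u^\circ$ and any other entry. Therefore

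$$\mathrm{Prob}_i(a_i<t)\le3\sqrt n\,t/\ell_i. \tag{3.3}$$

The probability that $a_i<26n^4\theta$ in one of the first $T_1$ rounds of the block is thus at most $600n^5bT_1\le q/3$.

*The first stage under P1.* Let the first stage run until the block ends or a round finishes with spread at least $K\ell$. Suppose that round $i+1>j$ belongs to this stage, and let $s<K\ell$ be the spread left by round $i$. Then

$$a_i\le s+(n+M)\theta\le2K\ell,\qquad a_{i+1}\le s+6\sqrt n\,\ell\le2K\ell .$$

Since $\xi$ has mean zero and $E\,s(\xi)^2=n^2/((n+1)(n+2))\ge\frac13$,

$$\begin{aligned}E_{i+1}a_{i+1}^2&\ge(1-4\rho)s^2+\ell^2/192\\&\ge a_i^2-4K(n+M)b\ell^2-4\rho K^2\ell^2+\ell^2/192\\&\ge a_i^2+\ell^2/400 .\end{aligned}$$

Here our constants make each subtracted term at most $\ell^2/1000$.

Summing these inequalities shows that, after any round of the first stage, the conditional expected number of further rounds in it is at most $1600K^2$. Apply Markov's inequality to $2M+6$ successive groups of $3200K^2$ rounds. The probability that the stage has more than $T_1$ rounds is at most $2^{-2M-6}<q/3$.

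*The second stage under P1.* Exclude the three events just bounded, which have total probability at most $q$. If the block continues beyond the first stage, the next round starts with $W(u)\ge K\ell/2$.

In any round that starts in this way, both $W(u^\circ)$ and the value of $W$ after perturbation and evaluation are at least

$$(1-2\rho)W(u)-7n\ell\ge\Big(1-\frac1{50n^4}\Big)W(u).$$

The round is therefore regular. It contains at least one iteration, so by Lemma 3.1 the whole round multiplies $W$ by at least $1+1/(20n^4)$. The same argument then applies to the next round.

On the other hand $|\nabla f|\le\frac32\gamma$ on the ball. While the size is below $2D$ we have

$$W\le s\le3\gamma D+n\theta\le8\sqrt n\,\ell/\rho .$$

The second stage thus has at most $1+40n^4\log(1/\rho)$ rounds, and the block ends before its $T$th round. Since every round is regular, it ends with $D_k\ge2D$.

Only expansions increase the size, so an expansion has occurred. Lemma 3.1 and (2.3) give $F_j-F_k\ge\theta\ge\alpha\gamma\rho D$. This proves (ii). Part (iii) follows from (i), because $\frac14+q\,4^{M+1}=\frac12$.

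*The case P2.* The block is one round, and $\ell_j=\ell$. This round is regular with probability at least $1-q$, and then $D_k\ge D/2$. By (3.3), $a_j\ge\ell/(100\sqrt n)$ except with probability $0.03$.

When both events occur, the iterations start with $W\ge\gamma\rho D/(400n)$ and multiply it by at least $3200n/\rho$. At the end, $W\le\frac32\gamma D_k+n\theta\le2\gamma D_k$. Hence $D_k\ge4D$, and (ii) follows as before. Finally

$$E_jD_k^{-2}\le\big(\tfrac1{16}+4\times0.03+q\,4^{M+1}\big)D^{-2}\le\tfrac12D^{-2}. \qquad ☐$$

We turn to large simplices. The *challenger* in round $j$ is the first vertex to replace $v_j$ as best, if there is one. A round without a challenger contains no expansion. So in such a round

$$v_{j+1}=v_j,\qquad D_{j+1}\le(1-\rho_j/2)D_j. \tag{3.4}$$

**Lemma 3.3.** *Let $Z$ be a Borel set determined by $\mathcal F_j$. The conditional probability that round $j$ has a challenger in $Z$ is at most*

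$$(5n+5)^{M+1}\sup_B\frac{\mathrm{vol}(Z\cap B)}{\mathrm{vol}(B)},$$

*where $B$ ranges over balls of radius at least $(2n)^{-M}r_j$.*

*Proof.* Let $y_1,\dots,y_n$ be the perturbed vertices. Following the operations of the round expresses every later vertex as

$$v_j+\sum_{i=1}^n\lambda_i(y_i-v_j).$$

An iteration performs one of at most $5(n+1)$ operations on the list of vertices. Each operation has coefficients that are integer multiples of $1/(2n)$. Thus $\lambda$ belongs to a fixed subset of $(2n)^{-M}\mathbb Z^n$ with at most $(5n+5)^{M+1}$ elements.

Each operation is invertible, so the coefficient vectors of the $n+1$ vertices remain affinely independent. When the challenger appears, the pivot is still a vertex and has $\lambda=0$. The challenger therefore has $\lambda\ne0$.

For each fixed nonzero $\lambda$ in our set, choose $i$ with $|\lambda_i|\ge(2n)^{-M}$. Given $\mathcal F_j$ and the other perturbations, the displayed point is uniform in a ball of radius $|\lambda_i|r_j$. A union bound over $\lambda$ completes the proof. ☐

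We can now prove the main result. The plan is to show that, whenever the gradient at the pivot is not small, a definite reduction follows with probability bounded away from zero.

**Theorem 3.4.** *Suppose that P1 or P2 holds, together with A1, A2 and A3. From any initial simplex of positive size, with probability 1, the sequence $v_j$ is bounded, $f(v_j)$ converges, and $\nabla f(v_j)\to0$. In particular every cluster point of $v_j$ is stationary.*

*Proof.* For exact evaluations take $\nu_j=0$. By A3, $\sum e_j<\infty$ with probability 1. Since $f$ is bounded below, the nonincreasing sequence $F_j$ converges. So does $f(v_j)$, and A1 makes the pivots bounded.

Fix an integer $H$, and let $Q=\{f\le f(v_0)+2H\}$. On the event $\sum e_j\le H$ all pivots lie in $Q$. On this event $x(1)$ and $x(2)$ also lie in $Q$ at every accepted expansion, and $|x_n-z|=|x(2)-x(1)|$. Hence (2.1) and (2.2) give

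$$D_{j+1}^2\le(1-\rho_j/2)D_j^2+3M(\mathrm{diam}\,Q)^2 .$$

As $\rho$ is nondecreasing, the sizes are bounded on this event by a constant $\bar D$.

Put $V_j=F_j$ in the noisy case, and $V_j=F_j+\mathrm{vol}\{f<F_j\}$ in the exact case. Then $V_j$ decreases to a finite limit $V_\infty$, and it falls at least as much as $F_j$ does. Fix $\gamma>0$, and let

$$A_j=\{v_j\in Q,\ D_j\le\bar D,\ |\nabla f(v_j)|\ge2\gamma\}.$$

We claim that there are constants $\eta>0$ and $j_0$ such that

$$\mathrm{Prob}_j(V_\infty\le V_j-\eta)\ge\tfrac14\quad\text{on }A_j,\text{ for }j\ge j_0. \tag{3.5}$$

Let $\omega$ refer to a ball containing all points within distance 2 of $Q$. Choose $d\in(0,1]$ with $\omega(d)\le\gamma$. For $D\le1$ we have $\rho(D)\ge\rho(1)D$, so the radius in Lemma 3.2 satisfies $R\le C_1\sqrt D$ for a constant $C_1$. By A2 we can choose $\delta\in(0,1]$ so that

$$16C_1\sqrt\delta\le d,\qquad \omega(D)\le\alpha\gamma\rho(D)\quad\text{for }D\le\delta .$$

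Put $\delta_1=2^{-M-1}\delta$, and take $j_0$ with $\sum_{i\ge j_0}\nu_i\le\alpha\gamma$. On $A_j$, Lemma 3.2 now applies at any time from $j$ onwards at which the size is at most $\delta$ and the pivot is within $d$ of $v_j$.

*Case 1: $D_j\le\delta$.* Here we allow $j$ to be a stopping time. Run successive blocks for as long as the size is at most $\delta_1$ and the pivot is within $d$ of $v_j$. By Lemma 3.2(iii), the probability that more than $k$ blocks are run is at most $2^{-k}(\delta_1/D_j)^2$. So the process stops.

By part (ii), a block starting at size $D$ increases the square root of the size by at least $\frac14\sqrt D$ in expectation. By part (i), it ends at a size of at most $\delta$. The expected sum of $\sqrt D$ over the blocks run is therefore at most $4\sqrt\delta$. The expected displacement of the pivot is then at most $4C_1\sqrt\delta\le d/4$.

With probability at least $\frac34$, the process thus stops with the pivot within $d$ of $v_j$ and the size in $(\delta_1,\delta]$. Apply Lemma 3.2 once more. With overall probability at least $\frac12$, $V$ falls by at least $\eta_1=\alpha\gamma\rho(\delta_1)\delta_1$.

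*Case 2: $\delta<D_j\le\bar D$.* Run rounds until one has a challenger or ends with size at most $\delta$. By (3.4) their number is bounded by a constant, and they all have pivot $v_j$. Their radii $r_i$ are bounded below by a positive constant.

In the noisy case let $Z=\{y:|f(y)-f(v_j)|\le\eta\}$. The function $t\mapsto\mathrm{vol}\{f\le t\}$ is finite and continuous, by A1 and A3. So $\mathrm{vol}(Z)\to0$ as $\eta\to0$, uniformly for $v_j\in Q$. In the exact case let

$$Z=\big\{y: f(y)<f(v_j),\ \mathrm{vol}\{f(y)\le f<f(v_j)\}\le\eta\big\}.$$

This is an increasing union of sets $\{t\le f<f(v_j)\}$ of volume at most $\eta$, so $\mathrm{vol}(Z)\le\eta$.

By Lemma 3.3, we can choose $\eta\le\eta_1$ so that a challenger in $Z$ occurs in these rounds with probability at most $\frac14$. Increase $j_0$ so that an error exceeding $\eta/2$ also has probability at most $\frac14$. Suppose that neither happens.

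If there is a challenger $y$ in the noisy case, then $f(y)\le f(v_j)+\eta$. Since $y\notin Z$, we have $f(y)<f(v_j)-\eta$, and $V$ falls by at least $\eta$ by (2.3). In the exact case a challenger outside $Z$ gives the same reduction, by the definition of $V$. If there is no challenger, we arrive at Case 1 with the same pivot. This proves (3.5).

For fixed $i$ and $j\ge i$, the left side of (3.5) is at most $\mathrm{Prob}_j(V_\infty\le V_i-\eta)$. By Lévy's zero–one law, this tends almost surely to the indicator of $\{V_\infty\le V_i-\eta\}$ as $j\to\infty$. The indicator vanishes for large $i$. Hence only finitely many $A_j$ occur, with probability 1. Letting $H$ and $1/\gamma$ range over the positive integers proves the theorem. ☐

## 4. Rate of convergence.

In this section we replace A1–A3 by the assumptions that $\rho$ is constant, $f$ is bounded below, and $\nabla f$ has Lipschitz constant $L>0$. Write $\Delta=f(v_0)-\inf f$. The letter $c$ denotes absolute constants, which may differ between occurrences.

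We first need a quantitative bound on the volume of a thin layer between two levels of $f$.

**Lemma 4.1.** *For $\epsilon,\eta>0$ and $t\in\mathbb R$, the set $\{y:|\nabla f(y)|>\epsilon,\ |f(y)-t|\le\eta\}$ occupies a fraction at most*

$$8n^2\,\frac\eta\epsilon\Big(\frac1r+\frac L\epsilon\Big)$$

*of any ball of radius $r$.*

*Proof.* At each point of the set, some partial derivative satisfies $|\partial_kf|>g$, where $g=\epsilon/\sqrt n$. Fix $k$, and consider a chord of the ball of length $\lambda$ parallel to the $k$th axis. Divide it into at most $1+2L\lambda/g$ intervals of length at most $g/(2L)$.

If an interval contains a point with $|\partial_kf|>g$, then $f$ is monotone on it with slope at least $g/2$ in absolute value. The part of this interval where $|f-t|\le\eta$ has length at most $4\eta/g$.

Now integrate over the chords. The $(n-1)$-dimensional volume of the projection of the ball is at most $\sqrt n/r$ times the volume of the ball. The fraction associated with $k$ is therefore at most $(4\eta/g)(\sqrt n/r+2L/g)$. Summing over $k$ gives the result. ☐

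**Theorem 4.2.** *Suppose that $\rho$ is constant and satisfies P1 or P2, that $f$ is bounded below, and that $\nabla f$ is $L$-Lipschitz. There is a constant $C=(2n)^{cM}\rho^{-4}$ with the following property. Let $0<\epsilon\le LD_0$, and suppose that*

$$E_je_j\le C^{-1}\epsilon\min\{D_j,\epsilon/L\}\quad\text{for all }j. \tag{4.1}$$

*Then the expected number of rounds until a point with $|\nabla f|\le\epsilon$ has been the best vertex is at most*

$$C\Big(1+\frac{L\Delta}{\epsilon^2}+\log\frac{LD_0}\epsilon\Big).$$

*Proof.* Assume that $|\nabla f(v_0)|>\epsilon$. Set

$$\delta=\frac{\alpha\rho\epsilon}L,\qquad\delta_1=2^{-M-1}\delta,\qquad\delta_2=2^{-M-1}\delta_1,\qquad\eta=\frac{\beta\epsilon^2}L,$$

where $\beta=(2n)^{-cM}\rho^3$ is small enough for the two requirements in Cases 1 and 2 below. We then take $C\ge\max\{16/(\rho\beta),\,1/(\alpha\rho^2)\}$.

Condition (4.1) now gives $E_je_j\le\rho\eta/16$. It also gives the noise hypotheses of Lemma 3.2, with $\nu_i=\epsilon/(C\rho)$ and $\gamma=\epsilon$. That lemma therefore applies whenever $D_j\le\delta$ and $|\nabla f(v_j)|>\epsilon$.

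Define

$$\phi(D)=\begin{cases}\log(D/\delta_1),&D\ge\delta_1,\\(\delta_1/D)^2-1,&D<\delta_1,\end{cases}\qquad w(D)=\max\{1,(\delta_1/D)^2\},$$

and the nonnegative potential

$$\Psi_j=\phi(D_j)+\frac{f(v_j)-\inf f}\eta .$$

Divide the run into *steps*. A step is a single round if it starts with $D_j>\delta$, and a block otherwise. Stop at the end of the first step in which a point with $|\nabla f|\le\epsilon$ is best, and let $\tau$ be the number of rounds then completed. Every step starts with $|\nabla f(v_j)|>\epsilon$.

In a round, the change in $f(v_j)$ is the change in $F_j$ plus $2e_j$. The error term contributes at most $\rho/8$ to the expected change in $\Psi$ per round, and at most $\rho T/8\le\frac18$ per block.

*Case 1: $D_j>\delta$.* Here $D_{j+1}\ge\delta_1$, and $\phi$ always changes by at most $M-\rho/2$. If there is no challenger, it changes by at most $-\rho/2$. If there is a challenger $y$ with $f(y)<f(v_j)-M\eta$, then (2.3) shows that $\phi+F/\eta$ changes by at most $-\rho/2$.

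In every other outcome, one of three events occurs:

- the challenger has $|\nabla f|\le\epsilon$, so that this is the last step;
- $2e_j>M\eta$;
- the challenger has $|\nabla f|>\epsilon$ and $|f-f(v_j)|\le M\eta$.

The second event has probability at most $\rho/(8M)$, by Markov's inequality. Since $r_j\ge\alpha\rho^2\epsilon/(2\sqrt nL)$, Lemmas 3.3 and 4.1 bound the probability of the third by $(2n)^{cM}\beta/\rho^2$. Our first requirement on $\beta$ is that this be at most $\rho/(8M)$. Adding the contributions,

$$E_j(\Psi_{j+1}-\Psi_j)\le-\rho/8+M\,\mathrm{Prob}_j(\text{this step is the last}).$$

*Case 2: $\delta_2<D_j\le\delta$.* Let the block end at time $k$. Lemma 3.2(i) gives $\phi(D_k)\le16^{M+1}$. With probability at least $9/10$, $F/\eta$ falls by at least

$$\alpha\epsilon\rho\delta_2/\eta=4^{-M-1}\alpha^2\rho^2/\beta .$$

Our second requirement on $\beta$ is that this be at least $16^{M+2}$. Since $w(D_j)\le4^{M+1}$, we obtain

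$$E_j(\Psi_k-\Psi_j)\le-w(D_j)/4. \tag{4.2}$$

*Case 3: $D_j\le\delta_2$.* Now $D_k\le\delta_1$. By Lemma 3.2(iii) the expected change in $\phi$ is at most $-w(D_j)/2$. Since $F$ cannot increase, (4.2) holds again.

The sum of $w(D_i)$ over a block is at most $4Tw(D_j)\le4w(D_j)/\rho$, and $w=1$ in Case 1. Sum the inequalities over a bounded number of steps and pass to the limit, using monotone convergence and Fatou's lemma. This shows that $\tau$ is finite with probability 1 and

$$\frac\rho{16}\,E\sum_{j<\tau}w(D_j)+E\,\phi(D_\tau)\le\phi(D_0)+\frac{L\Delta}{\beta\epsilon^2}+M. \tag{4.3}$$

So far we have not used $\epsilon\le LD_0$. This condition gives

$$\phi(D_0)=\log\frac{LD_0}\epsilon+\log\frac{2^{M+1}}{\alpha\rho}.$$

Since $w\ge1$, the theorem follows after increasing $c$. ☐

A round uses at most $(M+1)(n+2)$ evaluations. So for fixed $M$, the constant in the bound on evaluations is polynomial in $n$ and $1/\rho$.

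Suppose that each evaluation averages independent unbiased samples with a known variance bound. Then $O(\epsilon^{-4}w(D_j))$ samples per evaluation suffice for (4.1). Inequality (4.3) bounds the expected total number of samples by $O(\epsilon^{-6})$, with the other parameters fixed.

**Corollary 4.3.** *Let $f$ and $\rho$ be as in Theorem 4.2, and let the evaluations be exact. Suppose that $|\nabla f|^2\ge2\kappa(f-\inf f)$ for some $0<\kappa\le L$, as holds when $f$ is $\kappa$-strongly convex. Then the expected number of rounds until $f(v_j)-\inf f\le2^{-k}\Delta$ is at most*

$$(2n)^{cM}\rho^{-4}\,(kL/\kappa+C_0),$$

*where $C_0$ does not depend on $k$.*

*Proof.* Assume that $\Delta>0$. For $i=0,\dots,k-1$ in turn, run the steps of the preceding proof with $\epsilon_i^2=\kappa2^{-i}\Delta$. Omit a stage if its initial pivot already has $|\nabla f|\le\epsilon_i$. The best value never increases, so stage $i$ ends with $f(v_j)-\inf f\le2^{-i-1}\Delta$.

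Apply (4.3) conditionally to each stage, writing $\phi_i$ for its function $\phi$. The middle term on the right is at most $L/(\beta\kappa)$. Passing to the next stage divides $\delta_1$ by $\sqrt2$, so $\phi_{i+1}\le\phi_i+1$. The inequalities telescope, and the expected number of rounds is at most

$$\frac{16}\rho\Big[\phi_0(D_0)+k\Big(\frac L{\beta\kappa}+M+1\Big)\Big]. \qquad ☐$$

## 5. Discussion and Conclusions.

We have shown that, on smooth functions with compact lower level sets, the failure of the Nelder–Mead method to approach stationary points can be removed by arbitrarily small perturbations. With exact evaluations the algorithm uses only comparisons, and it needs no knowledge of $L$, $\kappa$ or $\epsilon$. It behaves identically on any strictly increasing transformation of $f$. Unlike the analysis of Anderson and Ferris, ours allows infinitely many expansions and does not require noise to be present.

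Our noise condition involves the round number as well as the size, so it is not directly comparable with theirs. Some decay of $\nu_j$ is necessary when errors may be biased. Suppose that $\rho$ and $\nu_j=\nu$ are constant, and that the algorithm starts with a small simplex in a region where $0<|\nabla f|\le\nu\rho/5$. Reporting every value as $f(v_0)$ then respects the error bound. Every iteration is a shrink, and the pivot never moves.

The results have limits. They say nothing about the unperturbed method, and Theorem 3.4 gives stationarity rather than local minimality. The constants are far too pessimistic to guide the choice of $\rho$, and we report no computational tests. The bias towards the pivot is used to bound the size and to obtain (3.4), and we do not know whether it can be omitted. Nor do we know whether displacements of order $D^2$ or smaller suffice when the gradient is Lipschitz.

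## REFERENCES

Akimoto, Y., Auger, A. & Glasmachers, T. (2018), 'Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule', *in* 'Proceedings of the Genetic and Evolutionary Computation Conference', pp. 801–808.

Anderson, E. J. & Ferris, M. C. (2001), 'A direct search algorithm for optimization with noisy function evaluations', *SIAM Journal on Optimization* **11**, 837–857.

Audet, C. & Tribes, C. (2018), 'Mesh-based Nelder–Mead algorithm for inequality constrained optimization', *Computational Optimization and Applications* **71**, 331–352.

Barton, R. R. & Ivey, J. S. (1996), 'Nelder–Mead simplex modifications for simulation optimization', *Management Science* **42**, 954–973.

Bűrmen, Á., Puhan, J. & Tuma, T. (2006), 'Grid restrained Nelder–Mead algorithm', *Computational Optimization and Applications* **34**, 359–375.

Carmon, Y., Duchi, J. C., Hinder, O. & Sidford, A. (2020), 'Lower bounds for finding stationary points I', *Mathematical Programming* **184**, 71–120.

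Chang, K.-H. (2012), 'Stochastic Nelder–Mead simplex method: a new globally convergent direct search method for simulation optimization', *European Journal of Operational Research* **220**, 684–694.

Dzahini, K. J. (2022), 'Expected complexity analysis of stochastic direct-search', *Computational Optimization and Applications* **81**, 179–200.

Fajfar, I., Bűrmen, Á. & Puhan, J. (2019), 'The Nelder–Mead simplex algorithm with perturbed centroid for high-dimensional function optimization', *Optimization Letters* **13**, 1011–1025.

Glasmachers, T. (2020), 'Global convergence of the (1+1) evolution strategy to a critical point', *Evolutionary Computation* **28**, 27–53.

'Gradient descent is optimal for nonconvex optimization when $d\ge7$' (2026), preprint, arXiv:2612.39689.

Gratton, S., Royer, C. W., Vicente, L. N. & Zhang, Z. (2015), 'Direct search based on probabilistic descent', *SIAM Journal on Optimization* **25**, 1515–1541.

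Kelley, C. T. (1999), 'Detection and remediation of stagnation in the Nelder–Mead algorithm using a sufficient decrease condition', *SIAM Journal on Optimization* **10**, 43–55.

Lagarias, J. C., Poonen, B. & Wright, M. H. (2012), 'Convergence of the restricted Nelder–Mead algorithm in two dimensions', *SIAM Journal on Optimization* **22**, 501–532.

Lagarias, J. C., Reeds, J. A., Wright, M. H. & Wright, P. E. (1998), 'Convergence properties of the Nelder–Mead simplex method in low dimensions', *SIAM Journal on Optimization* **9**, 112–147.

McKinnon, K. I. M. (1998), 'Convergence of the Nelder–Mead simplex method to a nonstationary point', *SIAM Journal on Optimization* **9**, 148–158.

Nelder, J. A. & Mead, R. (1965), 'A simplex method for function minimization', *Computer Journal* **7**, 308–313.

Price, C. J., Coope, I. D. & Byatt, D. (2002), 'A convergent variant of the Nelder–Mead algorithm', *Journal of Optimization Theory and Applications* **113**, 5–19.

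Rinaldi, F., Vicente, L. N. & Zeffiro, D. (2024), 'Stochastic trust-region and direct-search methods: a weak tail bound condition and reduced sample sizing', *SIAM Journal on Optimization* **34**, 2067–2092.

Tseng, P. (1999), 'Fortified-descent simplicial search method: a general approach', *SIAM Journal on Optimization* **10**, 269–288.

Vicente, L. N. (2013), 'Worst case complexity of direct search', *EURO Journal on Computational Optimization* **1**, 143–153.
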